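\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal M}
\newcommand{\Hd}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{A Packing Proof of the $k$-d Tree Bucket Count for Systems with Nonholonomic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Varricchio, Paden, Yershov and Frazzoli derived the order $N^p\log N$ for the expected cost of a sub-Riemannian nearest-neighbor query in a batch-built $k$-d tree. Their analysis charges one descent from the root to each bucket that meets the nearest-neighbor ball, and it assumes that buckets are cubes. We prove their theorem, for this cost, by a packing argument that makes no assumption on the shape of buckets. The query point is fixed, and the data are independent samples from any density that lies between two positive constants near it. We also show that the choice of cost matters. If each vertex on these descents is counted only once, the order is $N^p+\log N$. A search that prunes by hyperplane tests alone can examine polynomially more than $N^p\log N$ vertices, so the theorem is false for that count.
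\end{abstract}

\section{Introduction}

A sampling-based motion planner repeatedly asks which of its stored configurations lie closest to a new one~\cite{KF}. The usual data structure for this task is the $k$-d tree~\cite{Bentley}. For a wheeled robot, or a similar nonholonomic system, the relevant distance is sub-Riemannian. Small balls are then very flat, and a ball containing only a few data points can meet many buckets of the tree.

Varricchio, Paden, Yershov and Frazzoli~\cite[Theorem 3]{VPYF} quantified this effect. For $N$ data points on a $k$-dimensional manifold with weights $w_1,\dots,w_k$, they obtained the expected query complexity $\Theta(N^p\log N)$, where
\begin{equation}\label{eq:p}
p=\sum_{i=1}^k\max\Big\{0,\frac1k-\frac{w_i}{W}\Big\},\qquad W=\sum_{i=1}^k w_i .
\end{equation}
Theirs is the only derivation we know. It replaces the radius of the ball by its mean and the buckets by a cubical grid, counts the cubes crossed by each side of a box approximating the ball, and multiplies the counts. The grid model comes from the heuristic analysis of Friedman, Bentley and Finkel~\cite{FBF}, presented in more detail by Skrodzki~\cite{Skrodzki}.

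Rigorous results on cell shapes are available for related trees. Cutting the longest side was studied in~\cite{DJZ,DDG}, and packing bounds for cells of bounded aspect ratio are central to~\cite{AMNSW}. Closest to our needs, Bazzani and Dasgupta~\cite{BD} control aspect ratios along paths from the root and deduce a bound for Euclidean search. Their bound concerns uniform data, cyclic splitting directions and leaves with at least logarithmically many points, so it does not cover the tree of~\cite{VPYF}.

We keep the idea of~\cite{VPYF}, which is to compare the scales $N^{-1/W}$ and $N^{-1/k}$ through the Ball-box Theorem, and we simplify the count. A maximal $N^{-1/k}$-separated subset of a ball of radius $N^{-1/W}$ has $\Theta(N^p)$ points, and each point accounts for $\Theta(1)$ buckets on average. This needs no formula for expected volumes, no count of grid crossings and no lower bound on the size of a bucket. If the grid model is granted, the packing estimate~\eqref{eq:net} is the entire count. Our three lemmas serve only to remove that model.

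Our results assume a fixed query point, a tree built in $k$ coordinates that are smooth near that point, and independent data whose density lies between two positive constants near it.
(i) We prove the order $N^p\log N$ for the cost computed in~\cite{VPYF}: one descent from the root for each bucket that meets the nearest-neighbor ball.
(ii) We show that these descents contain $\Theta(N^p+\log N)$ distinct vertices in expectation.
(iii) We show that the query procedure printed in~\cite{VPYF} examines $\Omega(N^{1-k/W})$ vertices in expectation, if the system is nonholonomic and no coordinate vanishes on the horizontal space at the query point. This exponent exceeds $p$.
The three counts are treated as having the same order in~\cite{VPYF}. The theorem stated there holds for the first and fails for the other two.

Section~\ref{sec:geo} recalls the one geometric result that we use, and Section~\ref{sec:tree} describes the tree. Section~\ref{sec:main} proves (i). Section~\ref{sec:other}, which is not needed for that proof, establishes (ii) and (iii).

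\section{Sub-Riemannian Geometry}\label{sec:geo}

Let $\M$ be a smooth connected manifold of dimension $k$. Let $\Hd$ be a bracket-generating distribution of rank $h$ on $\M$, with a smooth inner product. The distance between two points is the infimum of the lengths of horizontal curves joining them, and $\B(q,\rho)$ denotes the closed ball.

Fix $q\in\M$. Let $\Hd^j_q$ be spanned by the values at $q$ of brackets of at most $j$ horizontal vector fields, with $\Hd^0_q=\{0\}$. The \emph{weights} $w_1\le\dots\le w_k$ at $q$ list each integer $j\ge1$ with multiplicity $\dim\Hd^j_q-\dim\Hd^{j-1}_q$. In particular $w_1=1$. Define $W$ and $p$ by~\eqref{eq:p}, and put $\mathrm{Box}(\rho)=\prod_i[-\rho^{w_i},\rho^{w_i}]$.

\begin{theorem}[Ball-box Theorem~\cite{Bellaiche,Jean}]\label{thm:bb}
There are a smooth chart $z$ centered at $q$ and constants $c,C,\rho_0>0$ such that
\[
\mathrm{Box}(c\rho)\subset z(\B(q,\rho))\subset\mathrm{Box}(C\rho)\qquad(0<\rho\le\rho_0).
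\]
\end{theorem}

We use this at the single point $q$, so the weights need not be constant on $\M$.

\paragraph{Example (Reeds-Shepp vehicle).}
In the geometry that~\cite{VPYF} attaches to this vehicle, $\M=SE(2)$ has coordinates $(x_1,x_2,\theta)$ and $\Hd$ is spanned by $(\cos\theta,\sin\theta,0)$ and $(0,0,1)$. One bracket supplies the missing direction. The weights are $1,1,2$, so $W=4$ and $p=1/6$.

\section{The Batch-Built $k$-d Tree}\label{sec:tree}

\paragraph{Standing assumptions.}
The batch algorithm of~\cite[Algorithm 2]{VPYF} chooses its cuts among $k$ coordinate axes. Accordingly, we identify $\M$ with a subset of $\R^k$ by coordinates that form a smooth chart near $q$. Discontinuities elsewhere, such as the wrap-around of an angle, are allowed. The data are $N$ independent samples from a law $\mu$ with a density $f$ on $\R^k$, and $0<a\le f\le b<\infty$ near $q$. The point $q$ and the number $m$ of requested neighbors are fixed, and $N$ is large.

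A \emph{box} is a product of intervals, possibly unbounded, and its \emph{sides} are their lengths. Write $Q(x,s)=x+[-s,s]^k$. Translating and dilating the coordinates does not affect the tree, so we may assume that
\[
q=0\qquad\text{and}\qquad a\le f\le b\ \text{ on }\ U=Q(0,1).
\]
Positive constants $c,C$ may depend on the geometry, $\mu$, $q$ and $m$, and may change from line to line.

\paragraph{Construction.}
Almost surely, no two data points share a coordinate. The tree consists of boxes called \emph{cells}, starting with $\R^k$ at the root. A cell \emph{holds} the data points in its interior. If it holds none, it is a \emph{bucket}. Otherwise it is a \emph{vertex}: we choose an axis along which its points have the largest range, store a median point along that axis, and cut the cell into two children by the perpendicular hyperplane through this point. The cut itself belongs to the lower child, so the buckets partition $\R^k$.

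The children of a cell holding $n$ points hold $\lfloor (n-1)/2\rfloor$ and $\lceil (n-1)/2\rceil$ points. This gives the first two facts below. The third holds because each bucket has the point stored at its parent on its boundary.
\begin{enumerate}
\item[(T1)] If a cell holds $n\ge4$ points, each child holds at least $n/4$.
\item[(T2)] A cell at depth $j$ holds at most $N2^{-j}$ points and contains at least $\lfloor(N+1)2^{-j}\rfloor$ buckets. There are $N+1$ buckets, all at depth $\log_2N+O(1)$.
\item[(T3)] A closed cube containing $n$ data points contains at most $2n$ buckets.
\end{enumerate}

\section{Complexity Analysis}\label{sec:main}

Let $R$ be the distance from $q$ to its $m$-th nearest data point, and let $\beta$ be the set of buckets that meet $\B(q,R)$. Section 4 of~\cite{VPYF} takes $|\beta|$ as the number of visited leaves and charges a descent from the root to each. The resulting cost is
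\[
\Lambda=\sum_{K\in\beta}\operatorname{depth}(K).
\]

\subsection{Long Cells Hold Many Points}

Let $\mu_N$ be the empirical measure of the data. We say that the sample is \emph{$\tau$-accurate} on a box $G$ if $|\mu_N(E)-\mu(E)|\le\tau$ for every box $E\subset G$. This covers boxes that depend on the data, such as cells. The first lemma is the usual bracketing argument behind the Glivenko--Cantelli theorem.

\begin{lemma}\label{lem:sample}
Let $\gamma>0$, let $G$ be a box, and let $u\ge\mu(G)>0$. The sample is $\gamma u$-accurate on $G$ with probability at least $1-Ce^{-cNu}$, where $c,C$ depend only on $k$ and $\gamma$.
\end{lemma}

\begin{proof}
Along each axis, cut $G$ into $\lceil4k/\gamma\rceil$ slabs of equal mass. Every box in $G$ lies between two boxes of this grid, the inner one possibly empty, whose difference is covered by $2k$ slabs and so has mass at most $\gamma u/2$. The number of grid boxes depends only on $k$ and $\gamma$. By Bernstein's inequality, each has $|\mu_N-\mu|\le\gamma u/2$ except with probability $2e^{-cNu}$. \qed
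\end{proof}

The second lemma describes a single cut.

\begin{lemma}\label{lem:cut}
Let $K$ be a cell such that $K\cap U$ has volume $v>0$ and longest side $L$. Suppose that the sample is $(av/16)$-accurate on $K$. Then $K$ holds at least $avN/2$ points, the side of $K$ that is cut is at least $L/2$, and each child has $\mu$-mass at least $av/8$.
\end{lemma}

\begin{proof}
The cell holds at least $15avN/16$ points. Divide the longest side of $K\cap U$ into quarters. Each of the four resulting open boxes has mass at least $av/4$, and hence contains a data point. So $K$ holds at least four points, and their largest range is at least $L/2$. The side that is cut is at least this range. By (T1), each child has mass at least $15av/64-av/16>av/8$. \qed
\end{proof}

We now apply this along a path from the root. We require accuracy only around one point, but at every scale above a given one. This device is familiar from large-scale regularity theory~\cite{AKM}, and here it avoids a logarithmic loss.

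\begin{lemma}\label{lem:cells}
Let $x\in Q(0,1/4)$ and $N^{-1/k}\le s\le1/4$. With probability at least $1-Ce^{-cNs^k}$, both of the following hold:
\begin{enumerate}
\item[(a)] every cell that meets $Q(x,s)$ and has a side at least $s$ holds at least $cNs^k$ points;
\item[(b)] $Q(x,2s)$ contains at most $CNs^k$ data points.
\end{enumerate}
\end{lemma}

\begin{proof}
The marginal distribution functions of $\mu$ are uniformly continuous. We can therefore choose $1/4=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_k>0$ so that every coordinate slab of width less than $\sigma_{j+1}$ has mass less than $a\sigma_j^k/8$. Put $\eta=\min\{\sigma_k/2,\,a/(16b)\}$. We work on the event that the sample is
\begin{align}
&\tfrac{a}{16}\sigma_k^k\text{-accurate on }\R^k,\label{eq:global}\\
&\tfrac{a}{16}(\eta\lambda/4)^k\text{-accurate on }Q(x,\lambda)\cap U\quad\text{for }\lambda=2s,4s,8s,\dots\label{eq:local}
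\end{align}
By Lemma~\ref{lem:sample}, with $u=1$ and $u=b(2\lambda)^k$ respectively, this event fails with probability at most $Ce^{-cN}+\sum_{i\ge1}Ce^{-cN(2^is)^k}\le Ce^{-cNs^k}$. The case $\lambda=2s$ gives (b).

For (a), follow the path from the root to the cell in question. Every cell $K$ on it meets $Q(x,s)\subset Q(0,1/2)$ and has a side at least $s$.

\emph{Cells not contained in $U$.} Call a side \emph{short} if it is less than $1/4$. The invariant is that a cell with $j$ short sides has all sides at least $\sigma_j$. It holds at the root. Suppose it holds for $K\not\subset U$. Intersecting with $U$ changes at least one interval of $K$, and every changed interval retains length at least $1/2$. Hence $v\ge\sigma_j^k$ and $L\ge1/2$, and Lemma~\ref{lem:cut} applies by~\eqref{eq:global}. The side that is cut is not short, so $j<k$. A child has mass at least $a\sigma_j^k/8$, so its new side is at least $\sigma_{j+1}$. If that side is short, the child has $j+1$ short sides, and otherwise it has the same short sides as $K$. The invariant passes to the child in both cases.

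\emph{Cells contained in $U$.} The invariant is now that all sides are at least $\eta L$, where $L$ is the longest side. It holds for the first such cell, whose sides lie in $[\sigma_k,2]$. Suppose it holds for $K$. Since $L\ge s$, some $\lambda$ in~\eqref{eq:local} satisfies $2L\le\lambda<4L$. Then $K\subset Q(x,\lambda)\cap U$ and $v\ge(\eta L)^k\ge(\eta\lambda/4)^k$, so Lemma~\ref{lem:cut} applies. A child has volume at least $av/(8b)$, so its new side is at least $\frac{a}{8b}\cdot\frac L2\ge\eta L$. The invariant again passes to the child.

Thus Lemma~\ref{lem:cut} applies to the last cell of the path, with $v\ge(\eta s)^k$ in either case. This proves (a). \qed
\end{proof}

\subsection{Counting the Buckets}

\begin{theorem}\label{thm:main}
Let $\M$ be a smooth connected sub-Riemannian manifold with a bracket-generating distribution, and let $p$ be given by~\eqref{eq:p} for the weights at $q$. Under the standing assumptions of Section~\ref{sec:tree}, as $N\to\infty$,
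\[
\E|\beta|=\Theta(N^p)\qquad\text{and}\qquad\E\Lambda=\Theta(N^p\log N).
\]
\end{theorem}

\begin{proof}
By (T2), it suffices to estimate $\E|\beta|$. Put $\delta=N^{-1/k}$ and $r=N^{-1/W}$. Decrease $\rho_0$ so that $\B(q,\rho_0)\subset Q(0,1/4)$ and the chart $z$ of Theorem~\ref{thm:bb} is bi-Lipschitz on this ball for the maximum norm.

\emph{The ball.} For $0<\rho\le\rho_0$, fix a maximal set $S_\rho\subset\B(q,\rho)$ of points at mutual distance at least $\delta$ in the maximum norm. The cubes $Q(x,\delta)$ with $x\in S_\rho$ cover the ball. Hence $z(S_\rho)$ is a $c\delta$-separated subset of $\mathrm{Box}(C\rho)$ whose $C\delta$-neighborhood covers $\mathrm{Box}(c\rho)$. The packing and covering numbers of these boxes give
\begin{equation}\label{eq:net}
|S_\rho|=\Theta\Big(\prod_{i=1}^k\max\{1,\rho^{w_i}/\delta\}\Big).
\end{equation}
At $\rho=r$ the product is exactly $N^p$. At $\rho=tr$ it lies between $N^p$ and $t^WN^p$.

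The number $Y$ of data points in $\B(q,tr)$ is binomial, with mean $\Theta(t^W)$ by Theorem~\ref{thm:bb}. Since $\PP(Y\ge m)\le\E Y$ and $\PP(Y<m)\le e^m\E e^{-Y}$, we have
\begin{equation}\label{eq:R}
\PP(R\le tr)\le Ct^W,\qquad\PP(R>tr)\le Ce^{-ct^W}\qquad(0\le tr\le\rho_0).
\end{equation}

\emph{Lower bound.} Fix $\epsilon\in(0,1)$ so small that $\PP(R\le\epsilon r)\le1/4$. Fix an integer $t$ so large that Lemma~\ref{lem:cells}, with $s=t\delta$, has failure probability at most $1/4$. Buckets hold no points. So for each $x\in S_{\epsilon r}$, with probability at least $1/2$, the bucket containing $x$ belongs to $\beta$ and has all sides less than $t\delta$. Such a bucket contains at most $t^k$ points of $S_{\epsilon r}$. Therefore
\[
\E|\beta|\ge|S_{\epsilon r}|/(2t^k)\ge cN^p.
\]

\emph{Upper bound.} For $x\in Q(0,1/4)$, let $Z(x)$ count the buckets that meet $Q(x,\delta)$. On the event of Lemma~\ref{lem:cells} with $s=t\delta$, these buckets lie in $Q(x,2s)$ by (a). So (b) and (T3) give
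\[
\PP(Z(x)>Ct^k)\le Ce^{-ct^k}
\]
for $1\le t\le1/(4\delta)$. For larger $t$ this is trivial, because $Z(x)\le N+1$. Thus $\E[Z(x)^2]\le C$.

When $R\le tr\le\rho_0$, we have $|\beta|\le\sum_{x\in S_{tr}}Z(x)$. Split according to the integer $t$ for which $(t-1)r<R\le tr$, and apply the Cauchy--Schwarz inequality, \eqref{eq:net} and~\eqref{eq:R}:
\begin{align*}
\E|\beta|&\le\sum_{1\le t\le\rho_0/r}\ \sum_{x\in S_{tr}}\E\big[Z(x)\mathbf 1_{R>(t-1)r}\big]+(N+1)\,\PP(R>\rho_0/2)\\
&\le CN^p\sum_{t\ge1}t^We^{-c(t-1)^W}+CNe^{-cN}\le CN^p.
\end{align*}
This matches the lower bound. \qed
\end{proof}

\paragraph{Remark.}
The distance enters only through the inclusions of Theorem~\ref{thm:bb}. These also hold for any norm, with all weights equal to $1$. Under the standing assumptions we then obtain $\E|\beta|=\Theta(1)$, the bucket count predicted in~\cite{FBF}.

\paragraph{Example.}
For the Reeds-Shepp geometry, $\E\Lambda=\Theta(N^{1/6}\log N)$, as computed in~\cite{VPYF}.

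\section{Other Measures of Query Cost}\label{sec:other}

In~\cite{VPYF}, $\Lambda$ is taken to have the order of the number of vertices examined. There are two obstacles to this identification. The first is that different descents share vertices.

\begin{proposition}\label{prop:distinct}
Under the assumptions of Theorem~\ref{thm:main}, the expected number of distinct vertices on the paths from the root to the buckets in $\beta$ is $\Theta(N^p+\log N)$.
\end{proposition}

\begin{proof}
There are at least $|\beta|/2$ such vertices, and one path alone contains $\log_2N-O(1)$ of them. This gives the lower bound.

Each such vertex meets $\B(q,R)$ and has a depth $j$ with $2^j\le N$. Put $\delta_j=2^{-j/k}$. For $x\in Q(0,1/4)$, let $Z_j(x)$ count the cells of depth $j$ that meet $Q(x,\delta_j)$. Apply Lemma~\ref{lem:cells} with $s=t\delta_j\le1/4$, where $t$ exceeds a large constant. It fails with probability at most $Ce^{-ct^k}$. Otherwise, since these cells hold at most $N2^{-j}<cNs^k$ points each, they all lie in $Q(x,2s)$. That cube contains at most $Ct^kN2^{-j}$ buckets by (T3), while each cell contains at least $N2^{-j-1}$ by (T2). Hence $Z_j(x)\le Ct^k$. When $t\delta_j>1/4$, this bound follows from $Z_j(x)\le2^j$. So $\E[Z_j(x)^2]\le C$, uniformly in $j$.

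The upper bound in the proof of Theorem~\ref{thm:main} now applies with $\delta_j$ and $Z_j$ in place of $\delta$ and $Z$. It bounds the expected count at depth $j$ by $C\pi_j$, where
\[
\pi_j=\prod_i\max\{1,r^{w_i}/\delta_j\}\le N^p.
\]
We have $\pi_j=1$ while $\delta_j\ge r$. Afterwards $\pi_{j+1}\ge2^{1/k}\pi_j$, because $w_1=1$. Summing over $j\le\log_2N$ gives $O(\log N+N^p)$. \qed
\end{proof}

The second obstacle is the pruning rule. At each vertex it reaches, Algorithm~1 of~\cite{VPYF} searches the child on the side of $q$ and examines the stored point. It then searches the other child whenever the splitting hyperplane meets the current ball. The radius of this ball is the $m$-th smallest distance seen so far, initially infinite. The hyperplane may meet the ball even though the child does not.

\begin{proposition}\label{prop:hyper}
In addition to the assumptions of Theorem~\ref{thm:main}, suppose that $h<k$ and that no coordinate vanishes identically on $\Hd_q\subset\R^k$. Then this procedure examines $\Omega(N^{1-k/W})$ vertices in expectation, and $1-k/W>p$.
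\end{proposition}

\begin{proof}
Some vector in $\Hd_q$ has no zero coordinate. Following a horizontal curve with this velocity through $q$, in both directions, shows that for small $\rho$ the ball $\B(q,\rho)$ meets every hyperplane $\{x_i=\tau\}$ with $|\tau|\le c\rho$.

By~\eqref{eq:R}, we can fix $\epsilon>0$ with $\PP(R>\epsilon r)\ge3/4$. The current radius is never below $R$. On this event, therefore, every splitting hyperplane that separates $q$ from a point of $Q(0,c\epsilon r)$ passes the test, and every data point in that cube is examined. The number of data points in the cube is binomial with mean $\Theta(Nr^k)=\Theta(N^{1-k/W})$. The mean tends to infinity, since $W>k$. By Chebyshev's inequality, the number exceeds half its mean with probability tending to $1$, which proves the bound.

Finally, each of the $k$ terms in~\eqref{eq:p} is at most $1/k-1/W$, and the inequality is strict when $w_i>1$. \qed
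\end{proof}

\paragraph{Example.}
For the Reeds-Shepp geometry, Proposition~\ref{prop:hyper} applies whenever the heading of $q$ is not a multiple of $\pi/2$. The procedure then examines $\Omega(N^{1/4})$ vertices in expectation, although on average only $\Theta(N^{1/6})$ cells meet the nearest-neighbor ball.

\section{Conclusion}

The quantity $N^p$ of Varricchio et al.\ is the packing number of the nearest-neighbor ball at the Euclidean spacing of the data. For a fixed query and a density between two positive constants near it, this yields their bound for the cost they compute, without assuming cubical buckets. We have not proved an upper bound matching Proposition~\ref{prop:hyper}. It also remains to decide whether a depth-first search that tests cells in place of hyperplanes attains the order in Proposition~\ref{prop:distinct}.

\end{document}
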